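# Reflection-Type Domain Warpings for Every Unrelaxable Convex Constraint Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composing an objective with a triangle wave removes unrelaxable bound constraints without a penalty term and without changing any rate of descent. We ask which other decision sets admit such a warping if extra variables are allowed and rates of descent may change by a bounded factor, the distortion. We prove that every closed convex set in $\mathbb R^n$ does, with $O(n^2)$ variables and distortion $O(n^6)$, however thin, sharp, or unbounded the set is. For convex bodies of diameter $D$ that are unions of balls of radius $r$, we give a simpler warping, built from projections, whose distortion $O(\log(D/r))$ does not depend on the dimension.

## 1 Introduction

We consider problems

$$\min_{y\in\Omega} f(y), \tag{PROB}$$

where $\Omega\subseteq\mathbb R^n$ is nonempty, closed, and convex, and $f$ cannot be evaluated outside $\Omega$. Larson, Padidar, and Wild [1] choose a *domain warping* $\Phi:\mathbb R^m\to\Omega$, with $m=n$, and solve

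$$\min_{x\in\mathbb R^m}\tilde f(x):=f(\Phi(x)). \tag{WPROB}$$

They compare three warpings of the unit cube. The sigmoid flattens the objective near the boundary, and the projection flattens it outside the cube. The reflection warping, which applies the triangle wave $R(s)=\operatorname{dist}(s,2\mathbb Z)$ to each coordinate, flattens it nowhere. They note that reflection is available only for special sets, and they do not pursue it.

We ask whether this property of the reflection warping really depends on the symmetries of the cube. *Does every convex set have a warping that preserves rates of descent, for all objectives, up to a factor independent of the shape of the set?*

Section 2 makes the question precise. Section 3 answers it affirmatively (Theorem 3) and gives a dimension-free bound for rounded sets (Theorem 2). Section 4 discusses earlier work. Background results and the proof of Theorem 3 are in the appendices.

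Throughout, norms are Euclidean, $B$ is the closed unit ball, and $B(y,r)=y+rB$. We write $\pi$ for the projection onto $\Omega$, $d$ for the distance to $\Omega$, and $\Delta$ for an increment. We identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}\subset\mathbb R^{n+1}$. All constants in $O(\cdot)$ are absolute.

## 2 Merit Functions Based on Warpings of Bounded Distortion

**Definition 1.** A map $\Phi:X\to Z$ has *lifting constant* $T$ if for every $x\in X$ and $p\in Z$ there is an $x'\in X$ with

$$\Phi(x')=p,\qquad \|x'-x\|\le T\|p-\Phi(x)\|.$$

Its *distortion* is the least product $LT$ of a Lipschitz constant and a lifting constant.

Maps of finite distortion are known as Lipschitz quotients [2]. To see what they mean for optimization, define the slope of a function on its domain by

$$|\nabla f|(y)=\limsup_{y'\to y}\frac{(f(y)-f(y'))_+}{\|y-y'\|}.$$

For differentiable $f$ on $\Omega$, this is the norm of the projection of $-\nabla f(y)$ onto the tangent cone. It vanishes exactly at KKT points. The following equivalence is an instance of the slope criterion for metric regularity [3].

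**Theorem 1.** *A continuous map $\Phi:\mathbb R^m\to\Omega$ is $L$-Lipschitz with lifting constant $T$ if and only if, for every $f:\Omega\to\mathbb R$ and every $x$,*

$$T^{-1}|\nabla f|(\Phi(x))\le|\nabla\tilde f|(x)\le L\,|\nabla f|(\Phi(x)). \tag{1}$$

*In that case $x$ is a local minimizer of WPROB if and only if $\Phi(x)$ is a local minimizer of PROB.*

**Proof.** Mapping points near $x$ forward, and lifting points near $\Phi(x)$, gives (1) and the statement on minimizers.

Conversely, assume (1). The upper bound for $f=\pm\langle e,\cdot\rangle$ with $\|e\|=1$ shows that $\Phi$ is $L$-Lipschitz. The function $f=\|\cdot-p\|$ has slope one on $\Omega\setminus\{p\}$. Hence the descent principle (Lemma 6 in Appendix A) gives every lifting constant larger than $T$, and compactness gives $T$. ∎

The reflection warping has distortion one, whereas the sigmoid and the projection have infinite distortion.

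Some nonsmoothness is unavoidable. Suppose $\Omega$ has interior and $\Phi$ is differentiable at a preimage $x$ of a boundary point. A nonconstant linear objective maximized at that point has positive slope there, but $\nabla\tilde f(x)=0$.

A linear change of variables does not settle our question, because it can multiply the distortion by its condition number.

## 3 Using the Reflection Warping as a Building Block

Until Section 3.4, $\Omega$ is compact with nonempty interior.

### 3.1 Intervals and Balls of Variable Size

We need to warp onto a ball whose radius depends on other variables. Rescaling fails even for intervals, since $aR(z/a)$ is not Lipschitz in $a$. Two variables solve this problem.

**Lemma 1.** *There is a function $q:[0,\infty)\times\mathbb R^2\to\mathbb R$ with $|\Delta q|\le5|\Delta a|+2\|\Delta z\|$ such that each $q(a,\cdot)$ maps onto $[-a,a]$ with lifting constant $4$.*

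**Proof.** For $\alpha,\beta,t\in[-1,1]$, let

$$F_t(\alpha,\beta)=\tfrac12\left(\alpha+\beta+\left|\tfrac{\alpha-\beta}2+t\right|-\left|\tfrac{\alpha-\beta}2-t\right|\right).$$

This value lies between $\alpha$ and $\beta$, with $F_1=\alpha$ and $F_{-1}=\beta$. It is $1$-Lipschitz in $t$ and in $(\alpha,\beta)$.

For $t\ge0$, raising $\alpha$ raises $F_t$ at rate at least $1/2$. Once $\alpha=1$, we have $F_t=\min\{1,(1+\beta)/2+t\}$, so raising $\beta$ raises $F_t$ at rate $1/2$ until it equals $1$. By symmetry, for every $t$, any change $h$ in value within $[-1,1]$ can be achieved with $|\Delta\alpha|+|\Delta\beta|\le2|h|$.

Let $R_0(s)=2R(s/2)-1$ and $q(0,z)=0$. For $a\in[2^j,2^{j+1}]$, $j\in\mathbb Z$, set

$$q(a,z)=a\,F_{3-2a/2^j}\left(R_0(z_j/2^j),\,R_0(z_{j+1}/2^{j+1})\right),$$

where the indices of $z$ are read modulo two. The definitions agree at powers of two. The stated bounds follow from those for $F_t$ and from $2^j\le a\le2^{j+1}$. ∎

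**Lemma 2.** *There is an absolute constant $C_0\ge1$ with the following property. For each $N$ there is a map $Q:[0,\infty)\times\mathbb R^{8N+2}\to\mathbb R^N$ with*

$$\|\Delta Q\|\le C_0|\Delta a|+\|\Delta z\|$$

*such that each $Q(a,\cdot)$ maps onto $aB$ with lifting constant $C_0$.*

**Proof.** Let $\mathcal C=[-1,1]^{2N}/\sqrt{2N}$. Kashin's theorem (Appendix A) gives a linear map $U$ with $\|U\|\le1$ and $\kappa^{-1}B\subseteq U\mathcal C\subseteq B$, where $\kappa\ge1$ is absolute. Let $X_a$ be the compact set of triples $(v,\lambda,w)$ with

$$v\in2\kappa a\,\mathcal C,\qquad \frac{(\|u\|-a)_+}{2\kappa}\le\lambda\le a,\qquad w\in K\mathcal C.$$

Here $u=Uv$, the point $c$ is the projection of $u$ onto $(a-\lambda)B$, and

$$K=\frac{a-\|c\|}2-\frac{\|u-c\|}{6\kappa}.$$

If $u\ne c$, then $a-\|c\|=\lambda$ and $\|u-c\|\le3\kappa\lambda$. Thus $K\ge0$ always, and the *output* $c+Uw$ lies in $aB$.

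Parametrize $v$, $\lambda$, and $w$ in turn by applying Lemma 1 to each coordinate. This uses $8N+2$ variables, and every quantity above is $O(1)$-Lipschitz in $(a,z)$. Correcting the three blocks in the same order shows that the parametrization of $X_a$ has lifting constant $O(1)$.

By Lemma 6, it now suffices to move the output a small distance $s$ toward any other point of $aB$ while moving the triple by $O(s)$. Let $e$ be the required unit direction, and choose $h\in\kappa s\,\mathcal C$ with $Uh=se$.

Every point of $2aB$ is a possible value of $u$. Moving $v$ toward a preimage of such a point at distance at least $a$ from $u$ gives $\|\Delta v\|\le4\kappa\|\Delta u\|$. At this cost, $u$ can be moved slightly toward the origin, or in any direction if $\|u\|\le a$.

*Case $u\ne c$.* Move $u$ toward the origin by $6\kappa^2s$, keeping $\lambda$ fixed. Then $c$ is unchanged and $K$ grows by $\kappa s$. Replace $w$ by $w+h$.

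*Case $u=c$.* When moving $u$ to $u'\in aB$, replace $\lambda$ by $\min\{\lambda,a-\|u'\|\}$. This preserves $u=c$ and changes $\lambda$ by at most $\|u'-u\|$. If $K=0$, take $u'=u+se$. Otherwise put $\theta=2\kappa s/K$ and take

$$u'=u+\theta Uw,\qquad w'=(1-\theta)w+h.$$

This is allowed because $K'\ge K-\theta K/2=(1-\theta)K+\kappa s$.

In each case the output moves by $se$. Rescaling $z$ by an absolute constant completes the proof. ∎

### 3.2 Moving Balls

Our warpings select a point from a ball that can itself be moved to capture any feasible target.

**Definition 2.** Continuous maps $c:\mathbb R^m\to\Omega$ and $K:\mathbb R^m\to[0,\infty)$ *pursue $\Omega$ at cost $T$* if the following holds. Whenever $p\in\Omega$ and $V(x):=\|p-c(x)\|-K(x)>0$, there is an $x'$ for which $s=V(x)-V(x')$ satisfies

$$0<s\le V(x),\qquad \|x'-x\|\le Ts,\qquad \|\Delta c\|+|\Delta K|\le4s.$$

Write $u'\preceq u$ if $\|u'-p\|\le\|u-p\|$ for all $p\in\Omega$.

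**Definition 3.** A map $u:\mathbb R^m\to\mathbb R^N$, $N\in\{n,n+1\}$, is *$T$-steerable* if for every $x$:

- **(S1)** every $p\in\Omega$ equals $u(x')$ for some $x'$ with $\|x'-x\|\le T\|p-u(x)\|$;
- **(S2)** every $u'\preceq u(x)$ equals $u(x')$ for some $x'$ with $\|x'-x\|\le C_0\|u'-u(x)\|$.

**Lemma 3.** *If $(c,K)$ pursues $\Omega$ at cost $T$, then $u(x,z)=c(x)+Q(K(x),z)$ is $\sqrt{T^2+25C_0^4}$-steerable.*

**Proof.** If $u'\preceq u(x,z)$, then $u'\in B(c(x),K(x))$, since $c(x)\in\Omega$. Changing $z$ therefore gives (S2).

For (S1), let $h=\|p-u(x,z)\|\ge V(x)$. Apply Lemma 6 with the metric

$$\max\left\{\|\Delta x\|/T,\ (\|\Delta c\|+|\Delta K|)/4\right\}.$$

It gives an $x'$ with $p\in B(c(x'),K(x'))$, $\|x'-x\|\le Th$, and $\|p-u(x',z)\|\le5C_0h$. Changing $z$ by at most $5C_0^2h$ reaches $p$. ∎

A steerable map may take infeasible values. We return these to the interior with a barrier.

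Let $\mu:\Omega\to[0,\infty)$ be continuous, concave, and positive exactly on the interior, and let $0<\eta\le1/4$. For $u=(v,\sigma)\in\mathbb R^n\times\mathbb R$, define

$$\psi(u)=d(v)+2|\sigma|,\qquad Y(u)=\arg\min_{y\in\Omega}\left\{\tfrac12\|y-v\|^2-\eta^2\psi(u)^2\log\mu(y)\right\}, \tag{2}$$

with $Y(u)=u$ when $\psi(u)=0$.

Suppose $\lambda:=\eta\psi(u)>0$. Then $Y=Y(u)$ is the unique interior point for which $g=(v-Y)/\lambda^2$ satisfies

$$\langle g,y-Y\rangle\le1-\mu(y)/\mu(Y)\qquad\text{for all }y\in\Omega. \tag{3}$$

Necessity follows from concavity of $\mu$ on $[Y,y]$, and sufficiency from $1-\omega\le-\log\omega$.

**Lemma 4.** *The function $\psi$ is $3$-Lipschitz, $Y$ is $(1+3\eta)$-Lipschitz, and $\|Y(u)-v\|\le2\psi(u)$. If $0<s<\psi(u)$, there is a $u'\preceq u$ with*

$$Y(u')=Y(u),\qquad \psi(u')=\psi(u)-s,\qquad \|u'-u\|\le5s.$$

**Proof.** The claim for $\psi$ is immediate. For two points with $\lambda_1,\lambda_2>0$, put $\omega=\mu(Y_2)/\mu(Y_1)$. Two applications of (3) give

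$$\|\Delta Y\|^2-\langle\Delta v,\Delta Y\rangle\le\lambda_1^2(1-\omega)+\lambda_2^2(1-1/\omega)\le(\lambda_1-\lambda_2)^2.$$

If one $\lambda_j$ vanishes, a single application gives the same final bound. Hence $\|\Delta Y\|\le\|\Delta v\|+|\Delta\lambda|$.

Let $\rho=\|v-Y\|$. Taking $y=\pi(v)$ in (3) gives $\rho^2\le\lambda^2+\rho\,d(v)$, so $\rho\le2\psi$.

For $t\in(0,1]$, define $u_t=(v_t,\sigma_t)$ by

$$v_t=Y+t(v-Y),\qquad 2|\sigma_t|=\sqrt t\,\psi-d(v_t),$$

keeping the sign of $\sigma$. The right side is nonnegative because $d(v_t)\le t\,d(v)$. Then $\psi(u_t)=\sqrt t\,\psi$ and $g$ is unchanged, so $Y(u_t)=Y$.

Fix $p\in\Omega$. The function $t\mapsto d(v_t)$ is $\rho$-Lipschitz and at most $t\rho$. Together with (3), this gives, for almost every $t$,

$$\frac{d}{dt}\|v_t-p\|^2\ge2t\rho^2-2\eta^2\psi^2,\qquad \frac{d}{dt}\sigma_t^2\ge\frac{\psi^2-3\sqrt t\,\rho\psi}4.$$

The sum is at least $2t\rho^2-\frac34\sqrt t\,\rho\psi+\frac18\psi^2\ge0$. Thus $u_t\preceq u$.

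Finally, choose $t$ with $s=(1-\sqrt t)\psi$. Then $\|v_t-v\|\le4s$ and $|\sigma_t-\sigma|\le5s/2$, so $\|u_t-u\|\le5s$. ∎

The construction can stop once the infeasibility $\psi$ is controlled by the depth of $Y$ in $\Omega$.

**Lemma 5.** *Let $h$ be $1$-Lipschitz on $\Omega$, with $0\le h\le\operatorname{dist}(\cdot,\partial\Omega)$. Let $u:\mathbb R^m\to\mathbb R^{n+1}$ be $L$-Lipschitz and $T$-steerable, and suppose $\psi(u)\le A\,h(Y(u))$ everywhere, where $L,T,A\ge1$. With $Q$ valued in $\mathbb R^n$, the map*

$$\Phi(x,z)=Y(u(x))+Q\left(\tfrac12\left[h(Y(u(x)))-\psi(u(x))/A\right],\,z\right) \tag{4}$$

*is a warping onto $\Omega$ with distortion $O(L(T+A))$.*

**Proof.** The map takes values in $\Omega$ and is $O(L)$-Lipschitz. We check that its center and radius pursue $\Omega$ at cost $O(T+A)$.

If $\psi>0$, Lemma 4 and (S2) increase the radius by a small $s$, with the center fixed, while moving $x$ by at most $10C_0As$.

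If $\psi=0$, use (S1) to move $u=Y(u)$ a small distance $t$ toward $p$. The radius changes by at most $t/2$, so $V$ decreases by at least $t/2$.

Lemma 3 now gives the lifting constant. ∎

### 3.3 Iterative Shrinking of the Radius

Let $\Omega=\Omega_0+rB$ have diameter $D$, where $\Omega_0$ is compact and convex and $r>0$. Fix $b\in\Omega$, and set

$$k=\lceil\log_2(D/r)\rceil,\qquad \delta=1/(2C_0\sqrt k).$$

> **Algorithm 1: Warping onto a rounded set**
>
> **Input:** blocks of variables $z_0,\dots,z_{k+1}$
>
> 1. Set $u_0=b+Q(D,z_0)\in\mathbb R^{n+1}$.
> 2. For $j=1,\dots,k$, set $K_j=\delta^jD-\delta\,d(u_{j-1})$ and $u_j=\pi(u_{j-1})+Q(K_j,z_j)$.
> 3. Return (4) with $u=u_k$, $z=z_{k+1}$, $\mu=h=r-\operatorname{dist}(\cdot,\Omega_0)$, $\eta=1/4$, and $A=32$.

The negative term in $K_j$ is essential. When the projection discards a direction of motion, reducing the infeasibility enlarges the next ball, which restores that motion.

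**Theorem 2.** *Algorithm 1 defines a warping onto $\Omega$ with $O(n\log(D/r))$ variables and distortion $O(\log(D/r))$.*

**Proof.** By induction, $K_j\ge0$ and $d(u_j)\le\delta^jD$. Let $L_j$ and $T_j$ be Lipschitz and steering constants of $u_j$, starting from $L_0=1$ and $T_0=C_0$.

Firm nonexpansiveness of the projection gives $\|\Delta\pi\|^2+|\Delta d|^2\le\|\Delta u\|^2$. By the Cauchy–Schwarz inequality,

$$L_j^2\le(1+C_0^2\delta^2)L_{j-1}^2+1.$$

The pair $(\pi(u_{j-1}),K_j)$ pursues $\Omega$ at cost $\max\{T_{j-1},C_0/\delta\}$. Indeed, if $u_{j-1}\notin\Omega$, we move it toward its projection by (S2). Otherwise we move it toward $p$ by (S1). Lemma 3 gives

$$T_j^2\le\max\{T_{j-1},C_0/\delta\}^2+25C_0^4.$$

Hence $L_k,T_k=O(\sqrt k)$.

It remains to check the hypothesis of Lemma 5 when $\psi>0$. We have $\psi(u_k)\le3r$. If $Y\in\Omega_0$, then $h(Y)=r\ge\psi/3$. Otherwise $\mu$ has a gradient of norm one at $Y$, and (3) gives

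$$h(Y)=\frac1{\|g\|}=\frac{\lambda^2}{\|v-Y\|}\ge\frac{\psi}{32}.$$

Lemma 5 now gives distortion $O(k)$. ∎

Here $Y$ lies on the segment from $v$ to its projection onto $\Omega_0$ and is found from a scalar quadratic equation. Algorithm 1 therefore accesses the constraint only through $k+1$ projections onto $\Omega_0$.

**Remark 1.** A general convex body $\Omega\supseteq B(b,r)$ contains the rounded body $(1-t)\Omega+tB(b,r)$, at Hausdorff distance at most $tD$. Accepting this loss of accuracy gives distortion $O(\log(D/(tr)))$ in every dimension.

### 3.4 Arbitrary Convex Sets

Algorithm 1 pays for every length scale, and a sharp corner involves infinitely many scales. Our main result removes this dependence.

**Theorem 3.** *Every nonempty closed convex set $\Omega\subseteq\mathbb R^n$ has a warping $\Phi:\mathbb R^m\to\Omega$ with $m\le28n^2$ and distortion $O(n^6)$.*

**Proof.** See Appendix B. ∎

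The construction has $n$ stages. After stage $i$, the point $Y(u)$ is the center of an $i$-dimensional disc in $\Omega$ whose radius controls $\psi(u)$. Motion along this disc is transmitted directly. The next ball can therefore shrink at once to the scale at which $\Omega$ extends in an additional direction, skipping all scales in between. After stage $n$ the disc is a ball, and Lemma 5 applies.

## 4 Related Optimization Work

The closest work is [1], whose reflection warping is the building block of our maps. Galvan, Sciandrone, and Lucidi [4] treat general convex sets by a projection with a distance penalty, and Kimiaei and Neumaier [5] combine a radial map with a penalty. Both obtain exactness by modifying the objective. Maps into the interior, such as the soft-radial projection [6], omit the boundary and so have no finite lifting constant.

Levin, Kileel, and Boumal [7] characterize the parametrizations that preserve local minima as the open ones. An open warping onto a convex body is easy to obtain: reflect onto a cube and then rescale radially, much as in Zorich's map [8]. The resulting distortion bound depends on the aspect ratio of the body. Theorem 3 removes that dependence.

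Lipschitz quotients were studied systematically in [2], which also uses extra variables and dyadic scales to construct nonlinear examples. Very general targets are possible when the source is a metric tree or a Banach space containing $\ell_1$ [9]. Our source must be finite-dimensional and Euclidean. Maps of distortion one are, after scaling, submetries. Their structure theory [10] excludes even the planar disc as a target, so some distortion is necessary.

We also borrow Kashin's theorem [11], Macbeath's regions [12], and the use of a logarithmic barrier to find central points [13]. Adding one flat direction at a time is reminiscent of the strainers of Alexandrov geometry [14].

## 5 Conclusion

Every unrelaxable convex constraint can be removed by composition alone, using one objective evaluation per merit value. Local minimizers are preserved exactly, and slopes are preserved up to a factor that depends only on the dimension. Since no penalty is added, forms such as sums of squares are retained.

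Like the reflection warping, these maps are nonsmooth, and (1) concerns slopes rather than Clarke stationarity. We have not tested them numerically, and we do not claim that the map of Theorem 3 is cheap to evaluate. The exponent six is not optimized. We do not know whether an absolute bound on the distortion is possible, or whether $n$ variables suffice.

## Appendix A: Mathematical Background

**Kashin's theorem [11].** There is an absolute constant $\kappa$ such that, for every $N$, some $N$-dimensional subspace of $\mathbb R^{2N}$ satisfies $\|x\|_1\ge\kappa^{-1}\sqrt{2N}\,\|x\|$. Equivalently, the orthogonal projection of $[-1,1]^{2N}/\sqrt{2N}$ onto that subspace contains its ball of radius $1/\kappa$.

We also use a standard descent principle of Ekeland type.

**Lemma 6.** *Let $X$ be a closed subset of a Euclidean space, and let $V:X\to\mathbb R$ be continuous. Let $\varrho$ be a continuous metric on $X$ that dominates a positive multiple of the Euclidean distance. Suppose every $x$ with $V(x)>0$ has an $x'\ne x$ satisfying*

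$$V(x')\ge0,\qquad \varrho(x,x')\le V(x)-V(x').$$

*Then every $x$ has an $x'$ with $V(x')\le0$ and $\varrho(x,x')\le V(x)_+$.*

**Proof.** If $V(x)>0$, minimize $V$ over the compact set of points $x'$ satisfying the two displayed inequalities. By the hypothesis and the triangle inequality, the minimum is zero. ∎

## Appendix B: Proof of Theorem 3

Assume first that $\Omega$ is compact with nonempty interior. Put

$$\eta=\eta_0/n,\qquad A=760\,n/\eta^3,$$

where $\eta_0$ is a sufficiently small absolute constant. In (2), use

$$\mu(y)=\operatorname{vol}(M(y))^{1/n},\qquad M(y)=(\Omega-y)\cap(y-\Omega).$$

This function is continuous and positive exactly on the interior. It is concave by the Brunn–Minkowski inequality.

An *$i$-disc* is a closed ball in an $i$-dimensional affine subspace. For $y\in\Omega$, define

$$\ell_i(y)=\max\{\rho-10\|y-b\|:\ \Omega\text{ contains an $i$-disc of center }b\text{ and radius }\rho\ge0\}.$$

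Each $\ell_i$ is nonnegative and $10$-Lipschitz, and $\ell_n\le\operatorname{dist}(\cdot,\partial\Omega)$. For $i=1,\dots,n$, we construct a steerable map $u$ into $\mathbb R^{n+1}$ satisfying

$$\psi(u(x))\le A\,\ell_i(Y(u(x)))\qquad\text{for all }x. \tag{$\mathrm H_i$}$$

### B.1 Centering

**Lemma 7.** *Let $c\in\Omega$ and $\|u-c\|\le K$. Suppose $\Omega$ contains an $i$-disc of radius $\eta K/40$ whose center $b$ satisfies $\|b-c\|\le K$. Then $\psi(u)\le A\,\ell_i(Y(u))$.*

**Proof.** Assume $\psi>0$. Let $M=M(Y)$, and let $\|\cdot\|_M$ be the norm with unit ball $M$. If $b\pm e\in\Omega$ with $e\ne0$, then

$$M((1-t)Y+tb)\supseteq(1-t)M+t[-e,e].$$

Chords of $M$ parallel to $e$ have length at most $2\|e\|/\|e\|_M$. Hence the right side has volume at least

$$\left((1-t)^n+t(1-t)^{n-1}\|e\|_M\right)\operatorname{vol}M.$$

By (3), the left side has volume at most $(1+t\langle g,Y-b\rangle)^n\operatorname{vol}M$. Comparing derivatives at $t=0$ yields

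$$\|e\|_M\le n(1+\|g\|\,\|Y-b\|).$$

Lemma 4 gives $\psi\le3K$, $\|Y-b\|\le8K$, and $\|g\|\le2/(\eta^2\psi)$. Thus $\|e\|_M\le19nK/(\eta^2\psi)$. Applying this to every radius vector of the given disc shows that $\Omega$ contains an $i$-disc of radius $\psi/A$ centered at $Y$. ∎

### B.2 Geometry Near a Disc

Fix $i<n$ and $y\in\Omega$ with $\ell:=\ell_i(y)>0$. Let $S(y)=\Omega\cap B(y,2\ell)$, and let $\beta=\beta(y)>0$ be the largest radius of an $(i+1)$-disc in $S(y)$.

Contracting a maximizer in the definition of $\ell_i$ toward $y$ gives an $i$-disc $\mathcal D\subseteq S(y)$ of radius $\ell$, whose center $b$ is within $\ell/10$ of $y$. Let $E$ be its affine hull, $\pi_E$ the projection onto $E$, and $P$ the linear part of $\pi_E$. Put

$$\tau=\max_{p\in S(y)}\operatorname{dist}(p,E).$$

**Lemma 8.** *With this notation:*

1. *If $a\in E$ and $\|a-b\|\le\ell/2$, then $S(y)$ contains an $(i+1)$-disc of radius $\tau/20$ centered within $\tau/20$ of $a$. Moreover, $\beta\le\tau\le20\beta$.*
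2. *On $B(y,\ell/5)$, we have $\|\pi-\pi_E\|\le2\tau$.*
3. *For points of $\Omega$ sufficiently near $y$, we have $|\Delta\beta|=O(\beta/\ell)\|\Delta y\|$.*

**Proof.** (1) Choose $p=\pi_E(p)+\tau\nu\in S(y)$ with $\|\nu\|=1$. Since $\|p-b\|\le2.1\ell$, for $0\le t\le1/10$ the disc $(1-t)\mathcal D+tp$ contains the parallel disc of center $b+t\tau\nu$ and radius $0.69\ell$. Thus $S(y)$ contains a cylinder of that radius and height $\tau/10$.

Since $\tau\le2.1\ell$, this cylinder contains the required disc, and so $\tau\le20\beta$. Conversely, every $(i+1)$-disc has a diameter orthogonal to $E$, so $\beta\le\tau$.

(2) Let $v\in B(y,\ell/5)$. Then $\pi(v)\in B(y,\ell/5)$, so $a=\pi_E(\pi(v))$ satisfies $\|a-\pi(v)\|\le\tau$ and $\|a-b\|\le3\ell/10$. For each unit vector $e$ parallel to $E$, the point $a+\ell e/2$ lies in $\mathcal D$. The variational inequality for $\pi(v)$ gives

$$\tfrac\ell2\langle\pi_E(v)-a,e\rangle\le\|v-\pi(v)\|\,\tau\le\tfrac\ell5\tau.$$

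Hence $\|\pi_E(v)-a\|\le2\tau/5$, which proves the claim.

(3) Let $y'\in\Omega$ and $h=\|y'-y\|$. The homothety about $y'$ with ratio $\min\{1,2\ell_i(y')/(2\ell+h)\}$ maps $S(y)$ into $S(y')$. Thus $\beta(y')\ge(1-11h/\ell)\beta(y)$. Interchanging $y$ and $y'$ gives the other direction. ∎

### B.3 Adding One Dimension

**Lemma 9.** *Suppose $u$ is $L$-Lipschitz, is $T$-steerable, and satisfies $(\mathrm H_i)$, where $i<n$. With $16n+12$ additional variables, there is a steerable map satisfying $(\mathrm H_{i+1})$ whose constants obey*

$$L^+\le(1+O(\eta))L+O(1),\qquad T^+\le(1+O(\eta))\max\{T,O(A/\eta)\}+O(1).$$

**Proof.** *Construction.* Write $y=Y(u(x))$, $\psi=\psi(u(x))$, and $\ell=\ell_i(y)$. Set

$$H=\eta(2\ell-\psi/A)\in[\eta\ell,2\eta\ell],\qquad w=Q(H,z)\in\mathbb R^n.$$

If $\ell=0$, put $c=y$ and $K=0$. Otherwise, with $Z$ uniform on the unit ball of $\mathbb R^n$, define

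$$\zeta=\frac{\beta}{\eta^2\ell},\qquad \chi=\min\{1,(2-\zeta)_+\},\qquad \bar y=\mathbb E\,\pi\left(y+w+\tfrac\ell{10}Z\right),$$

$$c=(1-\chi)y+\chi\bar y\in\Omega,\qquad K=\min\{1,\zeta\}H.$$

The new map is $u^+=c+Q(K,z^+)\in\mathbb R^{n+1}$. The plane $E$ enters only the analysis, so it need not be chosen continuously.

*Size estimates.* Suppose $\ell>0$. Then $K\le2\beta/\eta$. If $\zeta\le2$, the definitions and Lemma 8 also give

$$\beta\le2\eta K,\qquad \|\bar y-y\|\le\|w\|+3\tau\le3\eta\ell. \tag{5}$$

In all cases, including $\ell=0$, it follows that

$$\|c-y\|+K\le5\eta\ell. \tag{6}$$

*Verification of $(\mathrm H_{i+1})$.* If $K=0$, then $\psi(u^+)=0$. Otherwise, apply Lemma 8(1) with $a=\pi_E(c)$. It gives an $(i+1)$-disc in $\Omega$ of radius $\tau/20\ge\eta K/40$, centered within $2\tau$ of $c$. If $2\tau>K$, contract this disc toward $c$ by the factor $K/(2\tau)$, leaving radius $K/40$. In either case Lemma 7 applies to $u^+$.

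*Increments.* Consider points sufficiently near a fixed $(x,z)$ with $\ell>0$. By Lemma 8(3), both $\chi$ and $\min\{1,\zeta\}$ change by $O(\|\Delta y\|/\ell)$. Therefore

$$|\Delta H|+|\Delta K|=O(\eta)(\|\Delta y\|+|\Delta\psi|). \tag{7}$$

We claim that

$$\Delta c=(1-\chi)\Delta y+\chi P(\Delta y+\Delta w)+O(\eta)(\|\Delta y\|+\|\Delta w\|). \tag{8}$$

If $\zeta>2$, then $c=y$ nearby and the claim is immediate.

If $\zeta\le2$, write $\pi=\pi_E+(\pi-\pi_E)$ in the definition of $\bar y$, keeping $E$ fixed. The first part changes by $P(\Delta y+\Delta w)$. The second integrand is bounded by $40\beta$, by Lemma 8. The uniform distributions on the two averaging balls differ in total variation by $O(n/\ell)(\|\Delta y\|+\|\Delta w\|)$. Since $n\beta/\ell\le2n\eta^2=O(\eta)$, this contribution is within the error term of (8). By (5), so is the contribution of $\Delta\chi$. This proves (8).

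At a point with $\ell=0$, estimate (6) at nearby points gives instead

$$\|\Delta c-\Delta y\|+|\Delta K|=O(\eta)\|\Delta y\|. \tag{9}$$

Now use

$$\|\Delta y\|\le(1+3\eta)L\|\Delta x\|,\qquad |\Delta\psi|\le3L\|\Delta x\|,\qquad \|\Delta w\|\le C_0|\Delta H|+\|\Delta z\|.$$

Together with (7)–(9), these bound the pointwise Lipschitz constant of $u^+$ everywhere by $(1+O(\eta))L+O(1)$. This is the claimed bound on $L^+$.

*Pursuit.* Let $p\in\Omega$ satisfy $V=\|p-c\|-K>0$, and put $e=(p-c)/\|p-c\|$. If $\ell>0$ and $\zeta\le2$, both $c$ and $c+Ke$ lie in $S(y)$. By (5),

$$\|e-Pe\|\le2\tau/K\le80\eta. \tag{10}$$

Let $t>0$ be sufficiently small. There are two cases.

*Case $\psi>0$.* Here $\ell>0$ by $(\mathrm H_i)$. Use Lemma 4 and (S2) to decrease $\psi$ by $At/\eta$ with $y$ fixed. This moves $x$ by $O(At/\eta)$, increases $H$ by $t$, and leaves $\zeta$ and $\chi$ unchanged.

- If $\zeta\ge1$, restore $w$ to its previous value. Then $\Delta c=0$ and $\Delta K=t$.
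- If $\zeta<1$, replace the previous value of $w$ by $w+te$. Then (8) and (10) give $\Delta c=te+O(\eta t)$, while $0\le\Delta K\le t$.

By Lemma 2, either choice requires moving $z$ by only $O(t)$.

*Case $\psi=0$.* Here $u(x)=y$. Keep $z$ fixed, and use (S1) to move $y$ a distance $t$ within $\Omega$, which moves $x$ by at most $Tt$.

- If $\ell=0$ or $\zeta\ge2$, then $c=y$. Move $y$ toward $p$.
- Otherwise, move $y$ toward $\pi_E(y)+\ell Pe/2\in\mathcal D$. By (10) and $\tau\le40\eta^2\ell$, the direction of motion is $e+O(\eta)$.

For either choice, (7)–(10) give $\Delta c=te+O(\eta t)$ and $\Delta K=O(\eta t)$.

In both cases $V$ decreases by at least $(1-O(\eta))t$, and $\|\Delta c\|+|\Delta K|\le(2+O(\eta))t$. For small $\eta_0$, the pair $(c,K)$ therefore pursues $\Omega$ at cost $(1+O(\eta))\max\{T,O(A/\eta)\}$. Lemma 3 gives the bound on $T^+$. ∎

### B.4 Completion of the Proof

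Let $b$ be the midpoint of a longest segment in $\Omega$, and let $D$ be its length. The map $u=b+Q(D,z)$ into $\mathbb R^{n+1}$ is $1$-Lipschitz and $C_0$-steerable. It satisfies $(\mathrm H_1)$ by Lemma 7.

Apply Lemma 9 a total of $n-1$ times. Since $(1+O(\eta))^n=O(1)$, the resulting map satisfies $(\mathrm H_n)$ with

$$L=O(n),\qquad T=O(A/\eta)=O(n^5).$$

Lemma 5 with $h=\operatorname{dist}(\cdot,\partial\Omega)$ then gives a warping with Lipschitz constant $O(n)$ and lifting constant $O(n^5)$. The number of variables is

$$(8n+10)+(n-1)(16n+12)+(8n+2)=16n^2+12n\le28n^2.$$

For a general closed convex set, work in its affine hull; a singleton is trivial. If $\Omega$ is unbounded, fix $y_0\in\Omega$ and construct warpings $\Phi_j$ onto $\Omega\cap B(y_0,j)$, all with the same constants. Translate their variables so that $\Phi_j(0)=y_0$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a map $\Phi$ into $\Omega$ with the same Lipschitz bound.

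For fixed $x$ and $p\in\Omega$, the lifts of $p$ from $x$ under $\Phi_j$ exist for large $j$ and form a bounded sequence. Any limit point is a lift under $\Phi$ with the same lifting bound. ∎
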